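# HOW MUCH OF THE CORE SURVIVES WHEN WITHHOLDING CAPACITY MUST NOT PAY

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Rules for dividing the value of a maximum flow among the arc owners are considered, subject to the requirement that no owner can gain by withholding capacity. On networks with at most $C$ inclusion-minimal cuts, the largest fraction of its own value that such a rule can always guarantee to every coalition is shown to be $(1+o(1))\ln\ln C/\ln C$. If no group of up to $g$ owners may gain, where $2\le g\le C$, and part of the value may be left undistributed, the fraction is of order $1/(g\ln(eC/g))$. Also, for groups of unrestricted size, series-parallel networks with $n$ arcs and capacities 0 and 1 are exhibited on which no such rule guarantees more than $O(\log^2 n/n)$. Equal division guarantees $1/n$.

## INTRODUCTION

When the links of a pipeline or communication system belong to different firms, its revenue has to be divided by an agreed rule. Such an agreement can fail in two ways. A group of firms may find that it earns more by operating alone. Or a firm may stay in the agreement and find that it is paid more when it offers less capacity.

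Kalai and Zemel [6,7] showed that the first danger can be removed completely. Games arising from network flows, and from a wide class of linear programs, have nonempty cores, and optimal dual prices yield core allocations. But these prices reward bottlenecks, and an owner can often make himself a bottleneck. Example 4 of [6] points to the difficulty. An owner who doubles his capacity passes from a game whose only core allocation pays him 1 to a game in which the core may pay him nothing.

Call a rule *monotone* if adding capacity never lowers the payoff of the owner who adds it. Huang, Mei, Yang and Cao [4] showed that no monotone rule for maximum flow games always selects from the core. For general games the analogous impossibility is due to Young [10] and to Housman and Clark [3]. Withholding in exchange economies was studied by Postlewaite [9]. These results leave open whether the conflict is serious. A monotone rule might still give every coalition, say, half of what it can earn alone.

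In this paper we measure the conflict. The *guarantee* of a rule is the fraction of its own value that every coalition is sure to receive. The table gives the best guarantee attainable in the worst case, over networks with at most $C$ inclusion-minimal cuts and over networks with at most $n$ arcs. Rules may leave part of the value undistributed, but only the rule for the middle row needs to.

| Who must not gain by withholding | at most $C$ cuts | at most $n$ arcs |
|---|---|---|
| one owner | $(1+o(1))\dfrac{\ln\ln C}{\ln C}$ | between $\Omega(n^{-1/2})$ and $(1+o(1))\dfrac{\ln\ln n}{\ln n}$ |
| up to $g$ owners, $2\le g\le C$ | $\Theta\left(\dfrac1{g\ln(eC/g)}\right)$ | |
| any group | $\Theta(1/C)$ | between $1/n$ and $O\left(\dfrac{\log^2 n}{n}\right)$ |

Thus no constant guarantee is compatible with monotonicity. The dependence on $C$ is settled in every row, and in the first row so is the leading constant. The gap in terms of $n$ in the first row remains open.

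The last row also concerns any rule which pays arcs without regard to who owns them, as dual prices do. If such a rule is monotone for every pattern of ownership, its worst-case guarantee is at most $O(\log^2 n)$ times that of equal division.

The closest quantitative work known to us is that of Immorlica, Mahdian and Mirrokni [5]. They bound the performance of sharing schemes, for flow games among others, under the stronger requirement that nobody lose when another player enters. Like them, we obtain impossibility results by averaging over random instances. Our two main rules are variants of the exponential mechanism of McSherry and Talwar [8], with weights chosen to make the payments exactly monotone.

Section II contains the definitions. Section III constructs the networks that defeat monotone rules. Section IV constructs the rules, for a class of games which includes networks and other linear programs. Section V treats withholding by groups in networks with unit capacities. Two examples close the paper.

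## II. Games and Sharing Rules

Fix a directed graph with source $s$, sink $t$ and arc set $N$, where $|N|=n$. Each arc is a player. Given capacities $u\in R^N_+$, let $V(S)$ be the maximum flow through the arcs of the coalition $S$, and put $v=V(N)$. For any vector $x$ we write $x(S)=\sum_{i\in S}x_i$.

A *rule* assigns to each $u$ a payoff vector $x(u)\ge0$ with $x(N;u)\le v$. It may depend on the graph in any way, and we impose no limit on the effort needed to compute it. The rule is *efficient* if $x(N;u)=v$ for all $u$. It has *guarantee* $\alpha$ if

$$x(S;u)\ge\alpha V(S)\qquad\text{for all } u \text{ and } S .$$

A rule has guarantee 1 exactly when it selects from the core.

A rule is *$g$-monotone* if, for every $A\subseteq N$ with $|A|\le g$, the total $x(A;u)$ does not fall when capacities in $A$ are raised and all others are held fixed. We say *monotone* for $g=1$, and *group monotone* if the condition holds for all $g$.

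By a *cut* we mean an inclusion-minimal set of arcs which meets every path from $s$ to $t$. The set $Y$ of cuts depends only on the graph. By the max-flow min-cut theorem [2],

$$V(S)=\min_{y\in Y}\ \sum_{i\in S}a_i(y),\tag{1}$$

where $a_i(y)=u_i$ for $i\in y$ and $a_i(y)=0$ otherwise.

A *chain of bundles* consists of nodes $s=0,1,\dots,R=t$, with a bundle of parallel arcs from each node to the next. Its cuts are its $R$ bundles.

## III. Networks Resulting in Small Guarantees

The construction may be described as follows. In a long chain with random capacities, a coalition which is to carry a substantial flow can cross most bundles by any one of $k$ large arcs. Paying these arcs is a costly way to satisfy it, since it will choose the worst paid. The alternative is to pay the small arcs in the remaining bundles. But each of these is far more likely to have been large, and a monotone rule must pay it at least as much in that event.

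**Lemma 1.** Let $k,M\ge1$ and $U\ge2$ be integers, and let $K=k+U$. Consider a chain of $R\ge 2(eKM/k)^k\ln K$ bundles with $K$ arcs each. If a monotone rule on the capacity vectors in $\{1,U\}^N$ has guarantee $\alpha$, then

$$\alpha\le\left(\frac1k+\frac1M\right)\frac{K+1}{U}.$$

**Proof.** Call an arc *large* if its capacity is $U$ and *small* if it is 1. Independently for each bundle, choose its set $H$ of large arcs among the subsets of size at most $k$, with probability $M^{|H|}/Z$. Here

$$Z=\sum_{h=0}^k\binom Kh M^h\le (eKM/k)^k .$$

Call a bundle *full* if $|H|=k$. Let $X$ be the total payoff of the large arcs, and $X'$ the total payoff of the small arcs in bundles which are not full.

Form a coalition $S$ from the worst paid large arc of each full bundle and all the small arcs of each other bundle. It has capacity at least $U$ in every bundle. Hence

$$\alpha U\le x(S;u)\le X/k+X'.\tag{2}$$

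Suppose that under $u$ the arc $i$ is small and its bundle is not full. Let $u^i$ be obtained by making $i$ large. Then $\Pr(u^i)=M\Pr(u)$, and $x_i(u^i)\ge x_i(u)$ by monotonicity. The map $(u,i)\mapsto(u^i,i)$ is one to one. Summing over these pairs gives

$$E[X']\le E[X]/M.\tag{3}$$

If some bundle has no large arc, then $v=K$. The probability that there is no such bundle is $(1-1/Z)^R\le K^{-2}$, and $v\le K^2$ always. Therefore $E[X]\le E[v]\le K+1$. The lemma follows by taking expectations in (2) and using (3). ∎

**Theorem 1.** For every large $C$ there is a chain of bundles, with at most $C$ arcs and at most $C$ cuts, on which every monotone rule has guarantee at most

$$(1+o(1))\frac{\ln\ln C}{\ln C}.$$

This holds even if capacities are restricted to two positive values.

**Proof.** In Lemma 1 take $\ell=\lceil\ln k\rceil$, $U=M=k\ell$, and the least admissible $R$. Then $K=k(\ell+1)$, and the lemma gives $\alpha\le(1+o(1))/k$. The chain has $R$ cuts and $KR$ arcs, and $\ln(KR)=(1+o(1))k\ln k$. The largest $k$ with $KR\le C$ therefore satisfies $k=(1+o(1))\ln C/\ln\ln C$. ∎

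**Remark 1.** The underpaid coalition can be taken to carry almost the whole flow. The proof shows that $E[x(S;u)]\le(1+o(1))K/k$, and that $v=K$ with probability tending to 1. So for some $u$ we have both $V(S)\ge(1-o(1))v$ and $x(S;u)\le(1+o(1))v/k$. Measuring shortfalls against $v$ instead of $V(S)$ does not remove the difficulty.

The same lemma gives the exact answer when the capacities have a bounded ratio.

**Theorem 2.** Let $U\ge2$ be an integer, and restrict all capacities to $[1,U]$. Every graph with a path from $s$ to $t$ then has an efficient, group monotone rule with guarantee $1/U$. No larger constant can be guaranteed on all graphs by monotone rules.

**Proof.** Fix a cut $y$ with the fewest arcs, and divide $v$ equally among its arcs. No payoff falls when a capacity rises. Since $v\ge|y|$, we have $x(S)\ge|S\cap y|\ge V(S)/U$. For the second assertion take $M=k^2$ in Lemma 1 and let $k\to\infty$. ∎

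For capacities 1 and 2, the values in Example 4 of [6], the best guarantee over all graphs is thus exactly one half.

## IV. Monotone Rules for Linear Programming Games

In this section $Y$ is any fixed nonempty set with at most $C$ elements. The *data* of player $i$ are a function $a_i:Y\to R_+$, and the game is given by (1). Rules and monotonicity are defined as before, with "raising a capacity" replaced by "raising $a_i$ pointwise".

Every nonnegative totally balanced game has the form (1) for some $Y$ [7]. The form covers networks in which a player owns several arcs, provided that the rule knows the ownership. There $a_i(y)$ is the capacity that $i$ holds in the cut $y$.

It also covers those linear programming games of [6] whose private constraints $A^ix^i\le b^i$ have $b^i\ge0$ and define bounded regions. There $Y$ is the set of vertices of the dual feasible region, projected on the multipliers of the private constraints, and $a_i(y)=y^ib^i$.

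Our rules are first defined relative to a scale $\tau$, which serves as an estimate of $v$. Since a player can influence $v$, we then average over scales.

**Lemma 2.** Let $B>1$ and $\theta,\sigma>0$. Suppose that for all data and all $0<\tau\le Bv$ we are given payments $p_i(\tau)\ge0$, measurable in $\tau$, such that:

(a) if a group $A$ of at most $g$ players raises its data, then $p(A;\tau)$ does not fall, for any $\tau$ in the original range;

(b) $p(S;\tau)\ge\theta V(S)$ for all $S$ whenever $v\le\tau\le Bv$;

(c) $p(N;\tau)\le\sigma\min(v,\tau)$.

Then there is a $g$-monotone rule with guarantee $\dfrac\theta\sigma\cdot\dfrac{\ln B}{1+\ln B}$.

**Proof.** Put

$$x_i=\frac1{\sigma(1+\ln B)}\int_0^{Bv}p_i(\tau)\,\frac{d\tau}\tau .$$

We have $\int_0^{Bv}\min(v,\tau)\,d\tau/\tau=v(1+\ln B)$, so (c) gives $x(N)\le v$. Integrating (b) over $[v,Bv]$ gives the guarantee. Raising data can only lengthen the range of integration, so (a) gives $g$-monotonicity. ∎

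For $g=1$, efficiency can be restored at little cost. We use the familiar device of a residual claimant (see Faltings [1]).

**Lemma 3.** If there is a monotone rule with guarantee $\alpha$, there is an efficient monotone rule with guarantee $\alpha/(1+\alpha)$.

**Proof.** Fix a player $z$. Apply the given rule with $a_z$ replaced by 0, and pay every other player $1/(1+\alpha)$ times the resulting amount. Give $z$ the remainder of $v$.

The other payoffs do not depend on $a_z$, so the new rule is monotone for $z$ as well as for the others. Coalitions without $z$ have the stated guarantee. Player $z$ receives at least $v\alpha/(1+\alpha)$, which suffices for every coalition containing him. ∎

**Theorem 3.** Games of the form (1) with $|Y|\le C$ have an efficient monotone rule with guarantee $(1-o(1))\ln\ln C/\ln C$. The term $o(1)$ depends only on $C$.

**Proof.** Let $B>1$ and $\Lambda>0$ be parameters. For $0<\tau\le Bv$ put

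$$m=\min(v,\tau),\qquad w(a)=1+\Lambda\min(a/\tau,\,1/B),\qquad F(y)=\sum_{j\in N}\ln w(a_j(y)).$$

Note that $m\ge\tau/B$. Adjoin to $Y$ a null outcome $*$, with $F(*)=2\Lambda$ and $a_j(*)=0$ for all $j$. Let $\mu$ be the probability distribution on $Y\cup\{*\}$ proportional to $e^{-F}$, and define

$$p_i(\tau)=\sum_y\mu(y)\min(a_i(y),m).$$

We check the conditions of Lemma 2.

(a) We can write

$$p_i(\tau)=\frac{\sum_{y\in Y}W(y)\min(a_i(y),m)/w(a_i(y))}{e^{-2\Lambda}+\sum_{y\in Y}W(y)/w(a_i(y))},$$

where $W(y)>0$ does not depend on $a_i$. The function $\min(a,m)/w(a)$ equals $a/(1+\Lambda a/\tau)$ on $[0,\tau/B]$, and beyond that point its denominator is constant. It is therefore nondecreasing in $a$, and it is also nondecreasing in $m$. When $a_i$ rises, $m$ does not fall. So the numerator of $p_i(\tau)$ does not fall, and its denominator does not rise.

(b) Let $\tau\ge v$. An element $y$ attaining the minimum in (1) for $N$ has $F(y)\le\Lambda v/\tau\le\Lambda$. Hence $\mu(*)\le e^{-\Lambda}$. For every $y\in Y$,

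$$\sum_{i\in S}\min(a_i(y),v)\ \ge\ \min\Big(\sum_{i\in S}a_i(y),\,v\Big)\ \ge\ V(S).\tag{4}$$

So (b) holds with $\theta=1-e^{-\Lambda}$.

(c) From $m\ge\tau/B$ and the concavity of the logarithm,

$$\min(a,m)\le m\min(Ba/\tau,1)\le m\,\frac{\ln w(a)}{\ln(1+\Lambda/B)} .$$

Thus $p(N;\tau)\le m\,E_\mu[F]/\ln(1+\Lambda/B)$. Now $E_\mu[F]$ equals the entropy of $\mu$ minus $\ln\sum_y e^{-F(y)}$. The entropy is at most $\ln(C+1)$, and the sum includes the term $e^{-2\Lambda}$. So (c) holds with

$$\sigma=\frac{\ln(C+1)+2\Lambda}{\ln(1+\Lambda/B)} .$$

For large $C$ take $B=\ln\ln C$ and $\Lambda=\ln C/\ln\ln C$. Then $\theta\to1$, $\ln B\to\infty$, and $\sigma=(1+o(1))\ln C/\ln\ln C$. Lemmas 2 and 3 complete the proof. ∎

To protect against groups, the weight of an outcome must decrease more slowly.

**Theorem 4.** For $1\le g\le C$, games of the form (1) with $|Y|\le C$ have a $g$-monotone rule, not necessarily efficient, with guarantee $1/(22\,g\ln(eC/g))$.

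**Proof.** Take $B=e$. Put $c(y)=\sum_j\min(a_j(y)/\tau,1)$ and

$$\varphi(c)=\begin{cases}1,&0\le c\le1,\\ 1/c,&1\le c\le g,\\ e^{1-c/g}/g,&c\ge g.\end{cases}$$

Adjoin a null outcome with $a_j(*)=0$ for all $j$, so that $\varphi(c(*))=1$. Let $\mu(y)$ be proportional to $\varphi(c(y))$, and put $p_i(\tau)=\sum_y\mu(y)\min(a_i(y),\tau)$.

(a) Let $|A|\le g$. Write $c(y)=b(y)+b'(y)$, where $b(y)\le g$ is the contribution of $A$. Then

$$p(A;\tau)=\tau\,\frac{\sum_y b(y)\,\varphi(b(y)+b'(y))}{\sum_y\varphi(b(y)+b'(y))}.$$

The function $\varphi$ is continuous and nonincreasing, and away from its breakpoints $-\varphi'(c)/\varphi(c)\le1/\min(c,g)$. For $c=b+b'$ and $0<b\le g$ this bound is at most $1/b$. Hence $b\,\varphi(b+b')$ is nondecreasing for $b\in[0,g]$. When $A$ raises its data, the numerator does not fall and the denominator does not rise.

(b) If $\tau\ge v$, some $y\in Y$ has $c(y)\le1$, so $\mu(*)\le1/2$. By (4) we may take $\theta=1/2$.

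(c) If $c\le g$, then $e^{c/g}\le e$. If $c>g$, then $\varphi(c)e^{c/g}=e/g$. The weights sum to at least 1, so

$$E_\mu[e^{c/g}]\le e+eC/g\le2eC/g .$$

By Jensen's inequality, $E_\mu[c]\le 2g\ln(eC/g)$. Since $p(N;\tau)=\tau E_\mu[c]$ and $\tau\le e\min(v,\tau)$, we may take $\sigma=2eg\ln(eC/g)$.

Lemma 2 gives the guarantee $1/(8eg\ln(eC/g))$, and $8e<22$. ∎

The number of cuts can be exponential in $n$. The next rule does not depend on it.

**Proposition 1.** Games of the form (1) with $n$ players have an efficient monotone rule with guarantee $1/(1+4e\sqrt n)$.

**Proof.** Take $B=e$, and let $\mathcal H$ be the family of coalitions with $V(S)>|S|\tau/\sqrt n$. A *transversal* is a set which meets every member of $\mathcal H$. If the smallest transversals have at most $\sqrt n$ elements, let $q_i$ be the proportion of them which contain $i$. Otherwise let $q=0$. Put $p_i(\tau)=\min(v,\tau)(q_i+1/\sqrt n)$. Condition (c) holds with $\sigma=2\sqrt n$.

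Raising $a_i$ adds to $\mathcal H$ only coalitions which contain $i$. So every transversal containing $i$ remains a transversal, and no new transversal appears. If $q_i>0$, the minimum size is therefore unchanged and $q_i$ does not fall. This proves (a).

Let $v\le\tau\le ev$, and let $y$ attain the minimum in (1) for $N$. The players with $a_j(y)>\tau/\sqrt n$ form a transversal with at most $\sqrt n$ elements. Hence every $S\in\mathcal H$ has $q(S)\ge1$ and $p(S;\tau)\ge v\ge V(S)$. Every other $S$ has $p(S;\tau)\ge|S|v/\sqrt n\ge V(S)/e$. So (b) holds with $\theta=1/e$. Apply Lemmas 2 and 3. ∎

## V. Simple Networks and Withholding by Groups

We return to networks with one player for each arc. Two efficient, group monotone rules are at hand. One is equal division, with guarantee $1/n$. The other is essentially the minimal cut mechanism of [4]. It pays nothing if $v=0$, and otherwise

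$$x(A;u)=\frac v{|Y|}\sum_{y\in Y}\frac{u(A\cap y)}{u(y)}.\tag{5}$$

Neither $v$ nor any of the ratios falls when capacities in $A$ rise. The term belonging to a cut of minimum capacity shows that (5) has guarantee $1/|Y|$.

We now show that these rules, and the rule of Theorem 4, are close to the best possible. Only capacities 0 and 1 are used, and we call an arc *closed* or *open* accordingly. The open arcs form a simple network in the sense of [6].

**Theorem 5.** Let $2\le g\le C$. There is a chain of $C$ bundles on which every $g$-monotone rule has guarantee at most $10/(g\ln(eC/g))$, even if capacities are restricted to 0 and 1.

**Proof.** Let the bundles $D_1,\dots,D_C$ have $r=g+\lfloor(g-1)\ln(C/g)\rfloor$ arcs each. Let the rule have guarantee $\alpha$.

Consider a bundle with $c\ge2$ open arcs, the rest of the network being fixed, and put $h=\min(c,g)$. Choose uniformly a set $A$ of $h$ of these arcs, and close a uniformly chosen member $i$ of $A$. The payoff of $A\setminus\{i\}$ afterwards is at most the payoff of $A$ before. Taking expectations, we find that closing a random open arc multiplies the mean payoff of the open arcs of the bundle by at most $h/(h-1)$ on average.

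Now close the $r$ arcs of an open bundle in random order until one is left. The expected payoff of the survivor is at most $\gamma/r$ times the original total payoff of the bundle, where

$$\gamma=\prod_{c=2}^r\frac{\min(c,g)}{\min(c,g)-1}=g\Big(\frac g{g-1}\Big)^{r-g}\le g\,e^{(r-g)/(g-1)}\le C .$$

Choose an arc $i_a$ in each bundle $D_a$, uniformly and independently. Let $u^a$ close all of $D_a$ except $i_a$, and leave all other arcs open. Let $u^{ab}$ do the same to both $D_a$ and $D_b$. In all these networks $v=1$.

Under $u^{ab}$, take the path made of $i_a$, $i_b$ and the worst paid arc of each other bundle. The latter arcs together receive at most $1/r$. Therefore

$$\alpha-\frac1r\le E\big[x_{i_a}(u^{ab})+x_{i_b}(u^{ab})\big]\le\frac\gamma r\,E\big[x(D_a;u^b)+x(D_b;u^a)\big].$$

Sum over the $C(C-1)/2$ pairs and use $x(N;u^a)\le1$. This gives

$$\alpha\le\frac1r\Big(1+\frac{2\gamma}{C-1}\Big)\le\frac5r .$$

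Finally, $r\ge(g-1)\ln(eC/g)\ge(g/2)\ln(eC/g)$. ∎

**Remark 2.** Taking $g=C$ shows that group monotone rules cannot guarantee more than $10/C$. Among efficient group monotone rules, the constant in the guarantee $1/C$ of (5) is exactly the best.

To see this, take a chain of $C$ bundles with $r$ arcs each, and open one arc in every bundle. Some bundle receives at most $1/C$, so by efficiency the others together receive at least $1-1/C$. Open all their arcs. Their total does not fall, and $v$ is still 1. Some path now receives at most $1/C+1/r$, and $r$ is arbitrary.

For $g=C$ the network of Theorem 5 has $C^2$ arcs, so in terms of $n$ it gives only $O(n^{-1/2})$. To come close to $1/n$ we nest the groups inside one another.

**Theorem 6.** For every $d\ge1$ there is a series-parallel graph with $n=(d+1)2^{d+1}$ arcs on which every group monotone rule has guarantee at most

$$\frac{4d+2}{2^d}\le\frac{8(\log_2n)^2}n ,$$

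even if capacities are restricted to 0 and 1.

**Proof.** A *block* of level 0, or *leaf*, is a single arc. A block of level $\ell\ge1$ consists of two blocks of level $\ell-1$ in series, its *halves*, together with $2^\ell$ parallel *bypass* arcs from its first node to its last. A block of level $\ell\ge0$ has $(\ell+1)2^\ell$ arcs, of which $2^\ell$ lead directly from its first node to its last. We identify a block with its set of arcs. The graph consists of two blocks $T$ and $T'$ of level $d$ in series.

For blocks $Q\subseteq T$ and $Q'\subseteq T'$, let $u(Q,Q')$ close the bypass arcs of every block which strictly contains $Q$ or $Q'$, and leave all other arcs open. If $Q$ or $Q'$ is a leaf, then every open path from $s$ to $t$ uses that leaf, so $v\le1$.

Fix a leaf $b'$ of $T'$. For blocks $Q\subseteq T$ put $P(Q)=x(Q;u(Q,b'))$. If $Q$ has halves $Q_0$ and $Q_1$, then $u(Q_0,b')=u(Q_1,b')$, and this vector arises from $u(Q,b')$ by closing arcs of $Q$. Group monotonicity gives $P(Q_0)+P(Q_1)\le P(Q)$. Since $P(T)\le1$, it follows that

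$$\sum_{Q\subseteq T\text{ of level }\ell}P(Q)\le1\qquad(0\le\ell\le d).\tag{6}$$

Let $b$ be a leaf of $T$, and let $Q^\ell$ be the block of level $\ell$ containing it. The vector $u(b,b')$ arises from $u(Q^\ell,b')$ by closing arcs of $Q^\ell$. Hence

$$x(Q^\ell;u(b,b'))\le P(Q^\ell).$$

Under $u(b,b')$ we form an open path across $T$. It uses $b$ and, for each $\ell=1,\dots,d$, the worst paid of the $2^{\ell-1}$ direct arcs of the half of $Q^\ell$ which does not contain $b$. This path receives at most

$$P(Q^0)+\sum_{\ell=1}^d2^{1-\ell}P(Q^\ell).$$

If $b$ is chosen uniformly, (6) gives $E[P(Q^\ell)]\le2^{\ell-d}$. So the expected payoff of the path is at most $(2d+1)/2^d$. This holds for every $b'$.

By symmetry, the corresponding path across $T'$ obeys the same bound when $b$ is fixed and $b'$ is uniform. Choose both leaves uniformly and independently. For some pair, the two paths join to form a coalition of value 1 which receives at most $(4d+2)/2^d$. ∎

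## VI. Examples

**Example 1.** Take a bundle $\{a,b,c\}$ in series with a bundle $\{d,e\}$, all capacities being 1, as in Example 2 of [6]. The only core allocation pays 1 each to $d$ and $e$. Example 4 of [6] raises the capacity of $d$ to 2. Raise it to 3 instead.

Now $v=3$ and $e$ is dispensable, so the core pays $e$ nothing. Each of $a,b,c$ forms a path with $e$ and must receive 1. This leaves nothing for $d$. So no core selection is monotone on this graph. A similar example appears in [4]. Theorem 1 shows that on long chains of bundles the unavoidable shortfall grows to almost the entire value of a coalition.

**Example 2.** Restrict the capacities to 0 and 1 on any graph. Pay each arc the proportion of the minimum cuts of the open network which contain it. This is a core allocation by Theorem 4 of [6]. Opening an arc creates only paths through that arc, so the transversal argument of Proposition 1 shows that the rule is monotone. On simple networks, then, protection against a single owner costs nothing.

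Two owners can already defeat this rule. Put an arc $a$ in series with a bundle $\{b,c\}$. The rule pays everything to $a$, but if $c$ is closed then $b$ receives $1/2$. No other rule repairs this at constant cost. By Theorems 4 and 5, protection against pairs lowers the best guarantee for capacities 0 and 1 from 1 to order $1/\ln C$.
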